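# Generalized Contextual Bandits With Latent Features and Unknown Feedback Maps: Near-Optimal Regret and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the two-layer feedback model of Xu, Xie, and Lui, an agent evaluates an action through observed and latent features, and reports the evaluation through a monotone map that may change in every round. Their algorithms must be given every one of these maps. We study the problem when none is given, and when the maps and the sets of available actions are chosen adaptively. Let $K$ be the number of actions, $T$ the horizon, and $\rho$ the ratio between the largest and the smallest slope of the mean feedback. We prove that posterior sampling, under an arbitrary prior, has regret $K^{1/2+o(1)}\sqrt{T\log T}$ whenever $\rho=K^{o(1)}$, and that a prior-free algorithm with the same guarantee exists. This nearly matches the $\Omega(\sqrt{KT})$ lower bound for known maps, whereas earlier methods give $\tilde O(K\sqrt T)$. We also prove a lower bound of $\rho^{1/2-o(1)}\sqrt{KT}$ for $\rho\le K$. For polynomial horizons $T\ge K^2$, ignorance of the maps therefore costs a factor $K^{o(1)}$ if and only if $\rho=K^{o(1)}$. The main tool is a confidence bound, valid for all pairs of actions at once, built from adaptively chosen comparisons of unknown strength.**

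***Index Terms*— Generalized contextual bandit, latent features, minimax regret, posterior sampling, sleeping bandit.**

## I. Introduction

Recommender systems learn from clicks and ratings, but the scale behind this feedback is unstable. A guest who gives four stars today may give three for the same experience next month. The catalog changes too, as hotels fill up and articles expire. Three examples show how these changes interact.

*Example 1:* A travel site has $K$ hotels. Each has latent features, so its value must be learned from its own feedback. In each round, the site recommends one of the hotels that have a vacancy. If the user's click threshold never moves, the site can rank hotels by upper confidence bounds on their click rates. Its regret over $T$ rounds is $\tilde O(\sqrt{KT})$.

*Example 2:* Now let the threshold move. Hotels A and B have click rates $0.2$ and $0.1$ on strict days, and $0.6$ and $0.5$ on lenient days. Hotel A is always better. However, if its vacancies fall mostly on strict days, its average click rate can be lower than that of B.

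Xu, Xie, and Lui [1] model such leniency by a monotone map $g_t$ from evaluations to feedback. Their algorithms remove the bias by applying $g_t^{-1}$, which a platform can rarely do. Randomizing between two hotels within a round gives a valid comparison without knowledge of $g_t$, but this leaves a further difficulty.

*Example 3:* In Example 2, suppose that no hotel is always available as a reference. A randomized comparison measures a difference of values multiplied by an unknown slope, which depends on the round and on the pair. Measured differences therefore cannot be added along a chain of hotels. Learning all pairs separately, or treating all rankings as experts, leads to regret of order $K\sqrt T$. Such a bound is informative only after $K^2$ rounds.

*Is regret close to $\sqrt{KT}$ attainable without knowing the feedback maps? How much variation in the maps can be tolerated?* Our answers are as follows.

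1) If the slopes of the mean feedback stay within a factor $\rho=K^{o(1)}$ of one another, posterior sampling has Bayesian regret $K^{1/2+o(1)}\sqrt{T\log T}$ under every prior. The minimax regret obeys the same bound. The maps need no parametric form and may jump in every round.
2) We construct confidence bounds for differences of values from adaptively chosen comparisons of unknown strength. They lose a factor $K^{o(1)}$ where a confidence ellipsoid would lose $\sqrt K$.
3) We prove a lower bound of $\rho^{1/2-o(1)}\sqrt{KT}$, so the condition $\rho=K^{o(1)}$ is necessary. At $\rho=K$, the problem is almost as hard as one with fully adversarial rewards.

Section II reviews earlier work and Section III defines the model. Section IV states the results, Section V applies them to specific feedback mechanisms, and Section VI lists what remains open. The appendixes contain the proofs.

## II. Related Work

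### A. Contextual Bandit Models With Latent Features or Drift

Wang *et al.* [4] studied latent features with linear rewards. For known maps, Xu *et al.* [1] proved a Bayesian regret bound of $\tilde O((d+K)\sqrt T)$, where $d$ is the number of observed features, and a lower bound of $\Omega(\sqrt{KT})$.

Krishnamurthy *et al.* [5] allow an adversarial additive drift, which is our case $\rho=1$. With one unknown value per action, their bound is $\tilde O(K\sqrt T)$. Lykouris *et al.* [6] allow a multiplicative drift on a fixed action set. Single index bandits [7], [8] have one fixed unknown link and randomly drawn features. Lattimore [9] allows a changing convex link on a fixed convex action set, with regret linear in the dimension. Diakonikolas *et al.* [10] assume that rewards follow a fixed linear ranking, and compare their efficient algorithm with random play.

### B. Algorithms for Changing Action Sets

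For adversarial rewards and availability, Kleinberg *et al.* [3] obtained regret $O(K\sqrt{T\log K})$ against the best ranking by applying EXP4 [2]. This is the best earlier bound that we know for our problem. Rates near $\sqrt{KT}$ are known when action sets are drawn independently from a fixed distribution [11], and for the weaker notion of per-action regret [12]. Saha and Gaillard [13] study changing action sets with fixed pairwise preferences. Jin [14] studies adaptively chosen action sets with fixed linear rewards.

Our proofs borrow several ideas. Probability matching and the information bound come from Russo and Van Roy [15], [16], and the passage to minimax regret from Bubeck *et al.* [17]. Level sets of the posterior mean also appear in [9]. Lemma 2 adapts the entropy method for random walks [18], [19]. The division into a few density levels in Lemma 3 is in the spirit of [20]. The lower bound combines Behrend's sets [21], arranged as by Ruzsa and Szemerédi [22], with Kyle's idea [23] that an informed party can make its influence look like noise.

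## III. Sequential Decision Model

### A. Decision Framework

There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$, the decision maker sees a nonempty set $\mathcal A_t\subseteq[K]$, selects $A_t\in\mathcal A_t$, and receives $R_t\in[0,1]$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

### B. Reward Model

As in [1], action $a$ has the value $\mu_a=\boldsymbol x_a^{\mathrm T}\boldsymbol\theta+\boldsymbol y_a^{\mathrm T}\boldsymbol\vartheta$, in which only $\boldsymbol x_a$ is observed. The latent features $\boldsymbol y_a$ allow $\mu$ to be any vector in $\mathbb R^K$. The reward is

$$R_t=g_t(\mu_{A_t}+\epsilon_t),$$

where $g_t:\mathbb R\to[0,1]$ is nondecreasing and possibly random, and $\epsilon_t$ is independent noise. Neither $g_t$ nor the noise law is revealed. The mean reward is $r_t(a)=f_t(\mu_a)$, where $f_t(v)=\mathbb E\,g_t(v+\epsilon_t)$.

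We take the noise law to be common to all actions, and some such restriction is needed. Consider two actions of value zero whose Gaussian noises have different variances. If the click threshold is a fresh fair sign in each round, the better action is independent of the past, and every algorithm has linear regret.

The analysis uses only the following property.

*Definition 1:* An *environment* first draws $\mu\in\mathbb R^K$. In each round, before $A_t$ is selected, it chooses $\mathcal A_t$ and a reward distribution on $[0,1]$, with mean $r_t(a)$, for each available action. These choices may depend on $\mu$, on the past, and on private randomness. The environment belongs to $\mathcal E(K,\rho)$ if there is an $s>0$, drawn together with $\mu$, such that

$$s(\mu_a-\mu_b)\le r_t(a)-r_t(b)\le\rho s(\mu_a-\mu_b)\tag{1}$$

for all $t$ and all $a,b\in\mathcal A_t$ with $\mu_a\ge\mu_b$.

Condition (1) holds if every $f_t$ has slope between $s$ and $\rho s$ on the range of the values.

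### C. Performance Metric

The regret of an algorithm $\mathcal D$ in an environment $\mathcal I$ is

$$\mathrm{Reg}_T(\mathcal D;\mathcal I)=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}r_t(a)-r_t(A_t)\Big].$$

The class $\mathcal E(K,\rho)$ is closed under mixtures. A prior is thus itself an environment, and the same formula gives the Bayesian regret. The minimax regret is

$$\mathrm{Reg}^*_T(K,\rho)=\inf_{\mathcal D}\ \sup_{\mathcal I\in\mathcal E(K,\rho)}\mathrm{Reg}_T(\mathcal D;\mathcal I).$$

## IV. Algorithms and Regret Analysis

### A. Posterior Sampling With Unknown Maps

*1) Algorithm Design:* Let $\mathcal H_t$ consist of the past action sets, actions, and rewards, together with $\mathcal A_t$. Algorithm 1 is the GCL-PS algorithm of [1] with the feedback maps included among the unknowns.

> **Algorithm 1** GCL-PSU (GCL-PS With Unknown Maps)
>
> **Input:** a prior $\mathcal I$. **For** $t=1,\dots,T$:
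> 1. Observe $\mathcal A_t$ and draw $\tilde\mu$ from the law of $\mu$ given $\mathcal H_t$.
> 2. Select $A_t=\arg\max_{a\in\mathcal A_t}\tilde\mu_a$, breaking ties by index.
> 3. Observe $R_t$.

*2) Algorithm Analysis:*

**Theorem 1:** For every $\rho\ge1$, every prior $\mathcal I\in\mathcal E(K,\rho)$, and every integer $1\le L\le K$,

$$\mathrm{Reg}_T(\text{GCL-PSU};\mathcal I)\le K^{1/L}\,(C\rho L\log K)^{L+4}\sqrt{KT\log T}.\tag{2}$$

The same bound holds for $\mathrm{Reg}^*_T(K,\rho)$.

The integer $L$ is used only in the analysis. For $K\ge3$, put $\lambda=\log(e\rho\log K)$ and $L=\lceil\sqrt{(\log K)/\lambda}\rceil$. Then (2) becomes

$$\exp\!\big(O(\sqrt{\lambda\log K}+\lambda)\big)\sqrt{KT\log T}.\tag{3}$$

The leading factor is $K^{o(1)}$ whenever $\rho=K^{o(1)}$.

### B. Confidence Bounds From Distorted Comparisons

The main ingredient of Theorem 1 concerns an arbitrary sequence of comparisons. Put

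$$m=\lceil224(L+1)\log K\rceil,\qquad\Lambda=(3mK)^{1/L},\qquad\Gamma=\Lambda(16\rho m)^{L+2}.$$

**Theorem 2:** Let $(\mathcal F_t)$ be a filtration and let $\mu\in\mathbb R^K$ be $\mathcal F_1$-measurable. In round $t\le T$, an $\mathcal F_t$-measurable pair $(a_t,b_t)$ produces an $\mathcal F_{t+1}$-measurable outcome $o_t\in[-1,1]$ with

$$\mathbb E[o_t\mid\mathcal F_t]=c_t^*(\mu_{a_t}-\mu_{b_t}),\qquad c_t^*\in[1/\rho,1].$$

There are functions $U_t:[K]^2\to[0,1]$, determined by the pairs and outcomes before round $t$, such that with probability at least $1-1/T$,

$$\min\{1,|\mu_a-\mu_b|\}\le U_t(a,b)\quad\text{for all }t,a,b,\tag{4}$$

$$\sum_{t=1}^TU_t(a_t,b_t)\le2\Gamma\sum_{t=1}^T|\mu_{a_t}-\mu_{b_t}|+47\,\Gamma\sqrt{mKT\log(2KT)}.\tag{5}$$

In words, if the compared actions are close on average, then their closeness can usually be certified before they are compared. This holds even if no pair ever repeats. Validity for all pairs is essential, because the best available action may be the one whose estimate is wrong.

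The construction combines two kinds of tests. The first checks the net score of a single action. The second checks a whole set of actions, but controls only an average over that set. An action with net score near zero cannot be far from its opponents if these are close to one another. Their mutual closeness is in turn reduced to an average over a more diffuse set of earlier comparisons. After $L$ such reductions, the global average suffices.

### C. Lower Bound

**Theorem 3:** Let $4\le\rho\le K$ and $T\ge\rho K$. There is an environment in $\mathcal E(K,\rho)$ in which every algorithm has regret at least

$$e^{-C\sqrt{\log\rho}}\sqrt{\rho KT}.$$

Its values lie in $\{-1,0,1\}$, its noise is standard Gaussian, and its action sets are fixed and known in advance. Its maps are thresholds $g_t(v)=\mathbb 1\{v>\beta_t\}$ with $|\beta_t|\le1+\sqrt{\log(64T)}$.

At $\rho=K$, this matches the bound $O(K\sqrt{T\log K})$ of [2], [3] up to a factor $K^{o(1)}$. Theorems 1 and 3 also identify when unknown maps are almost free.

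**Corollary 1:** Let $K\to\infty$ with $K^2\le T\le K^{O(1)}$. Then $\mathrm{Reg}^*_T(K,\rho)=K^{o(1)}\sqrt{KT}$ if and only if $\rho=K^{o(1)}$.

## V. Applications

In the first two applications, the noise is standard Gaussian with density $\phi$, and $|\mu_a|\le1$.

### A. Clicks and Star Ratings

Suppose that the rating is the fraction of the agent's cutpoints lying below the evaluation. Let the cutpoints move arbitrarily in $[-B,B]$. Then $f_t'$ lies between $\phi(B+1)$ and $\phi(0)$, so we may take $\rho=e^{(B+1)^2/2}$.

For the horizons of Corollary 1, regret $K^{1/2+o(1)}\sqrt T$ is attainable if $B=o(\sqrt{\log K})$. By Theorem 3, regret $K^{1-o(1)}\sqrt T$ is unavoidable if $B$ is a sufficiently large multiple of $\sqrt{\log K}$.

### B. Sigmoid Feedback

The example in [1] is $g_t(v)=1/(1+e^{-\gamma_tv})$. Let the leniency $\gamma_t$ vary in a compact subset of $(0,\infty)$, and allow a bounded, changing shift of $v$. By continuity and compactness, $\rho$ is a constant, so (3) applies.

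### C. Additive and Multiplicative Drift

If $r_t(a)=\beta_t+s_t\mu_a$ with $s_t\in[s,\rho s]$, then (1) holds for arbitrary $\beta_t$. For $\rho=1$ and one unknown value per action, Theorem 1 reduces the dependence on $K$ in [5] from $K$ to $K^{1/2+o(1)}$.

## VI. Conclusion

With latent features and changing action sets, a decision maker can approach the regret of the known-map problem without knowing the agent's rating scale. The exact condition is that the slopes of the mean feedback vary by a factor $K^{o(1)}$.

Several questions remain. Our guarantees are statistical: the posterior may be expensive to sample, and the prior-free algorithm comes from minimax duality. We do not know whether the factor $K^{o(1)}$ can be made polylogarithmic, or the exact exponent when $\rho=K^c$ with $0<c<1$. Finally, the agent in Theorem 3 reacts to past recommendations and clicks, and the rate for large $\rho$ against an oblivious agent is open.

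## Appendix A: Proof of Theorem 1

Rescale $\mu$ by $\rho s$, which does not affect the algorithm. Then $r_t(a)-r_t(b)=c(\mu_a-\mu_b)$ for some $c\in[1/\rho,1]$ depending on $t,a,b$.

Let $Z$ be the ranking of $\mu$, with ties broken by index, and let $a^*$ be the first available action in $Z$. Write $\mathbb E_t$ for expectation given $\mathcal H_t$. Given $\mathcal H_t$, the actions $A_t$ and $a^*$ have the same law $p$, and $A_t$ is independent of $(Z,r_t)$. Define

$$\bar r(a)=\mathbb E_tr_t(a),\qquad e_Z(a)=\mathbb E_t[r_t(a)\mid Z]-\bar r(a),\qquad V_t=\mathbb E_t\sum_ap(a)e_Z(a)^2.$$

By Pinsker's inequality, $2\mathbb EV_t\le I(Z;A_t,R_t\mid\mathcal H_t)$. The chain rule and Cauchy–Schwarz give

$$\Sigma:=\sum_t\mathbb E\sqrt{V_t}\le\sqrt{TK(\log K)/2}.\tag{6}$$

*1) Virtual Comparisons:* Let $J=4\Gamma\rho$ and

$$\mathrm{gap}(a)=1/T+\mathbb E_tr_t(a^*)-\bar r(a)\in[1/T,2].$$

Divide $\mathcal A_t$ into bins according to the integer $i$ for which $T\,\mathrm{gap}(a)\in[(1+1/J)^i,(1+1/J)^{i+1})$. There are at most $3J\log(2T)$ bins. Two actions in one bin satisfy $|\bar r(a)-\bar r(b)|\le\mathrm{gap}(a)/J$.

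For the analysis, draw $B_t$ from $p$ conditioned on the bin of $A_t$, and draw a fair sign $\sigma_t$. Set $(a_t,b_t)=(A_t,B_t)$ if $\sigma_t=1$, and $(a_t,b_t)=(B_t,A_t)$ otherwise. These draws use only the history, $A_t$, and independent randomness. We may therefore add them to later histories without changing any posterior.

The pair $(A_t,B_t)$ is exchangeable, so $\sigma_t$ remains fair given $(a_t,b_t)$. Let $\mathcal F_t$ contain $\mu$, the entire past, $r_t$, and $(a_t,b_t)$. The outcome $o_t=\sigma_t(2R_t-1)$ has conditional mean $r_t(a_t)-r_t(b_t)$, so Theorem 2 applies. Let $\mathcal G$ be the event on which (4) and (5) hold, and let $\Delta_t=\mathbb E_t[r_t(a^*)-r_t(A_t)]$.

**Lemma 1:** In every round,

$$\Delta_t\le\mathbb E_tU_t(a_t,b_t)+\mathbb P_t(\mathcal G^c)+\sqrt{3J\log(2T)V_t},\tag{7}$$

$$\mathbb E_t|\mu_{a_t}-\mu_{b_t}|\le\rho\big[(\Delta_t+1/T)/J+2\sqrt{V_t}\big].\tag{8}$$

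*Proof:* Using fresh randomness, draw $b^*$ from $p$ conditioned on the bin of $a^*$. Then $b^*$ has law $p$, so

$$\Delta_t=\mathbb E_t[r_t(a^*)-r_t(b^*)]+\mathbb E_te_Z(b^*).$$

By (4), $r_t(a^*)-r_t(b^*)\le U_t(a^*,b^*)+\mathbb 1_{\mathcal G^c}$. The function $U_t$ is determined by $\mathcal H_t$, and $(a^*,b^*)$ has the same conditional law as $(a_t,b_t)$. This gives the first two terms of (7). For the third, sum over the bins $\mathcal B$ of positive mass and apply Cauchy–Schwarz:

$$\mathbb E_te_Z(b^*)=\sum_{\mathcal B}\mathbb E_t\Big[\frac{\mathbb 1\{a^*\in\mathcal B\}}{p(\mathcal B)}\sum_{b\in\mathcal B}p(b)e_Z(b)\Big]\le\sum_{\mathcal B}\Big(\mathbb E_t\sum_{b\in\mathcal B}p(b)e_Z(b)^2\Big)^{1/2}\le\sqrt{3J\log(2T)V_t}.$$

Given $Z$, the difference $r_t(a)-r_t(b)$ cannot change sign. Hence, for $a,b$ in one bin,

$$\mathbb E_t\big[|r_t(a)-r_t(b)|\ \big|\ Z\big]\le\mathrm{gap}(a)/J+|e_Z(a)|+|e_Z(b)|.$$

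Average over $(a_t,b_t)$, which is conditionally independent of $(Z,r_t)$. Since $\sum_ap(a)\,\mathrm{gap}(a)=\Delta_t+1/T$, this proves (8). ∎

*2) Summation:* Write $\mathrm{Reg}=\sum_t\mathbb E\Delta_t$. Combining (5), (7), and (8),

$$\mathrm{Reg}\le\tfrac12(\mathrm{Reg}+1)+4\Gamma\rho\Sigma+47\Gamma\sqrt{mKT\log(2KT)}+2+\sqrt{3J\log(2T)}\,\Sigma.$$

By (6) and $\log K\le m$, it follows that $\mathrm{Reg}\le C\Gamma\rho m\sqrt{KT\log T}$. Since $\Gamma\rho m\le K^{1/L}(16\rho m)^{L+4}$ and $m\le CL\log K$, we obtain (2).

*3) Minimax Regret:* For binary rewards there are finitely many deterministic algorithms. The vectors of their regrets, as the environment ranges over the binary members of $\mathcal E(K,\rho)$, form a bounded convex set. By (2), each such vector has a coordinate no larger than the stated bound. The minimax theorem gives one mixture of deterministic algorithms that meets the bound in all these environments.

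For general rewards, the decision maker replaces $R_t$ by a Bernoulli variable with mean $R_t$. This produces a binary environment with the same mean rewards. ∎

## Appendix B: Proof of Theorem 2

### A. Blocks and Backward Walks

We call a comparison between two distinct actions a *duel*. Fix an integer $n\ge1$. An *epoch* is a sequence of at most $D=mnK$ duels, and it is *full* if it has exactly $D$.

For each action $a$, cut the duels of the epoch that involve $a$, in time order, into *blocks* $(a,1),(a,2),\dots$ of $n$ duels. The last block may be shorter, and a block with $n$ duels is *complete*. Let $\mathcal V$ be the set of nonempty blocks. Each duel lies in two blocks, so $|\mathcal V|\le2mK+K$. We also introduce an empty block $(a,0)$ for each action.

For $x=(a,i)$, write $x^-=(a,i-1)$, and write $u_x=u_a$ for any $u\in\mathbb R^K$. If a duel $e$ lies in the blocks $x$ and $x'$, its *parents* are $x^-$ and $x'^-$, and we put $w(x,e)=x'^-$. Each parent is empty or was completed before $e$.

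We define sets of duels $E_L\supseteq\dots\supseteq E_0\supseteq E_{-1}$, starting with the whole epoch $E_L$. Given $E_\ell$ and $x\in\mathcal V$, let $P_\ell(x,\cdot)$ assign mass $1/(2n)$ to $w(x,e)$ for each $e\in x\cap E_\ell$, and the remaining mass to $x^-$. Define distributions on actions by $\pi_\ell(a,0)=\mathbb 1_a$ and

$$\pi_\ell(x)=\frac1m\mathbb 1_a+\Big(1-\frac1m\Big)\sum_wP_\ell(x,w)\pi_\ell(w),\qquad x=(a,i)\in\mathcal V.\tag{9}$$

The recursion is well founded because every step moves back in time. Let $E_{\ell-1}$ consist of the duels in $E_\ell$ whose parents $v,v'$ satisfy

$$\|\pi_\ell(v)-\pi_\ell(v')\|_{TV}\le1/4.\tag{10}$$

Two properties will be used.

* *Causality.* By downward induction on $\ell$, membership of a duel in $E_\ell$ depends only on the pairs up to and including that duel.
* *Column sums.* Regard $P_\ell$ as a matrix on $\mathcal V$. If $y=x^-$ for some $x\in\mathcal V$, column $y$ receives $1-|x\cap E_\ell|/(2n)$ from $x$. It also receives $1/(2n)$ from the other block of each duel in $x\cap E_\ell$. Its sum is therefore one. The remaining columns, at most $K$ in number, are zero.

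Consequently, both $P_\ell$ and

$$G_\ell=\frac1m\sum_{j\ge0}\Big(1-\frac1m\Big)^jP_\ell^{\,j}$$

have all row and column sums at most one.

**Lemma 2:** In a full epoch, $|E_{-1}|\ge D/2$.

*Proof:* Fix $0\le\ell\le L$. Let $H(x)\in[0,\log K]$ be the entropy of $\pi_\ell(x)$, which vanishes on empty blocks. Let $k(x)$ count the duels of $x$ in $E_\ell\setminus E_{\ell-1}$.

By Pinsker's inequality, the entropy of the midpoint of two distributions exceeds the mean of their entropies by at least half their squared total variation distance. Moreover, $P_\ell(x,\cdot)$ is an average of $n$ distributions $\frac12(\mathbb 1_{x^-}+\mathbb 1_w)$, and $k(x)$ of these pairs violate (10). Concavity of entropy in (9) gives

$$H(x)\ge\Big(1-\frac1m\Big)\Big[(P_\ell H)(x)+\frac{k(x)}{32n}\Big].$$

Thus $k(x)/(32n)\le H(x)-(P_\ell H)(x)+(2/m)\log K$. Sum over $\mathcal V$, using the column sums and $|\mathcal V|\le3mK$:

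$$\frac{|E_\ell\setminus E_{\ell-1}|}{16n}\le7K\log K.$$

The $L+1$ levels remove at most $112(L+1)nK\log K\le D/2$ duels. ∎

### B. Tests and Confidence Sets

For each scale $\delta=2^{-j}$ with $1\le j\le\lceil\log_2T\rceil$, put

$$\tau=\delta/\Gamma,\qquad n=\lceil32\tau^{-2}\log(2KT)\rceil.$$

Round $t$ is assigned to scale $\delta$ if $U_t(a_t,b_t)\in(\delta,2\delta]$. The rounds of each scale are cut into consecutive epochs of $D=mnK$ duels, of which only the last may fail to be full. The functions $U_t$ are defined recursively from the following tests, which apply to numbers $(\xi_e)$ indexed by the duels of one epoch.

* *Block test.* For a complete block $x=(a,i)$ and $0\le\ell\le L$, require
$$\Big|\sum_{e\in x\cap E_\ell}\pm\xi_e\Big|\le n\tau.$$
The sign is positive when $a$ is the first action of the pair $e$.
* *Set test.* For a nonempty set $X$ of complete blocks, and a linearly ordered set $B$ of actions containing the actions of those blocks, require
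$$\Big|\sum_{x\in X}\ \sum_{e\in x,\ e\subseteq B}\pm\xi_e\Big|\le n\tau(|X|+|B|).$$
Here $e\subseteq B$ means that both actions of $e$ lie in $B$. The sign is positive when the first precedes the second in $B$.

Write $\nabla u(e)=u_{a_e}-u_{b_e}$. Let $\mathcal C_t$ be the set of $u\in\mathbb R^K$ for which there are $c_e\in[1/\rho,1]$ such that the residuals $\xi_e=o_e-c_e\nabla u(e)$ pass all tests on blocks completed before round $t$. Define

$$U_t(a,b)=\min\Big\{1,\ \sup_{u\in\mathcal C_t}|u_a-u_b|\Big\},\qquad\sup\emptyset=0.$$

Let $\mathcal G_0$ be the event that the true residuals $\xi^*_t=o_t-c^*_t(\mu_{a_t}-\mu_{b_t})$ pass every test. On $\mathcal G_0$ we have $\mu\in\mathcal C_t$ for all $t$, which gives (4).

To bound $\mathbb P(\mathcal G_0^c)$, specify a test in advance by its scale, its epoch number, its block labels $(a,i)$, and either $\ell$ or the ordered set $B$. By causality, its sum has the form $\sum_t\psi_t\xi^*_t$ with $\psi_t$ measurable with respect to $\mathcal F_t$. We have $\sum_t\psi_t^2\le n$ for a block test and $\sum_t\psi_t^2\le2n|X|$ for a set test.

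By Hoeffding's lemma, $\exp(z\sum\psi_t\xi^*_t-z^2\sum\psi_t^2/2)$ is a supermartingale for each real $z$. A block test therefore fails with probability at most $2e^{-n\tau^2/2}$. A set test with $|X|+|B|=q$ fails with probability at most $2e^{-n\tau^2q/4}$.

There are at most $T^2$ choices of scale and epoch. Each has at most $(2KT)^2$ block tests and at most $(2KT)^q$ set tests of size $q$. Hence

$$\mathbb P(\mathcal G_0^c)\le2T^2\Big[(2KT)^{-14}+\sum_{q\ge1}(2KT)^{-7q}\Big]\le\frac1T.$$

### C. From Averages to Individual Pairs

**Lemma 3:** On $\mathcal G_0$, every full epoch at scale $\delta$ satisfies

$$\eta:=\frac1D\sum_e|\nabla\mu(e)|\ge\frac\delta\Gamma.$$

*Proof:* Put $h(x)=\frac1n\sum_{e\in x}|\nabla\mu(e)|$, so that $\sum_{x\in\mathcal V}h(x)=2mK\eta$.

Fix a duel in $E_{-1}$, occurring in round $t$, and fix $u\in\mathcal C_t$ with its coefficients $c_e$. Let $\mathcal V_t$ be the set of blocks of the epoch completed before round $t$. A step from $\mathcal V_t$ leads into $\mathcal V_t$ or to an empty block. For $x\in\mathcal V_t$, define

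$$F_\ell(x)=\frac1n\sum_{e\in x\cap E_\ell}|\nabla u(e)|,\qquad S_\ell(x)=\mathbb E_{b\sim\pi_\ell(x)}|u_b-u_x|.$$

Both vanish on empty blocks, and $F_\ell\le F_{\ell+1}$. By (9) and the triangle inequality, $S_\ell\le F_\ell/2+(1-1/m)P_\ell S_\ell$. Iterating gives

$$S_\ell\le\tfrac m2\,G_\ell F_\ell.\tag{11}$$

Both $u$ and $\mu$ pass the tests on $\mathcal V_t$. Subtracting their block tests gives

$$\Big|\frac1n\sum_{e\in x\cap E_\ell}c_e\,(u_x-u_{w(x,e)})\Big|\le2\tau+h(x).\tag{12}$$

Subtracting their set tests, with $B$ ordered by decreasing $u$, gives

$$\frac1n\sum_{x\in X}\ \sum_{e\in x,\ e\subseteq B}|\nabla u(e)|\le\rho\Big[2\tau(|X|+|B|)+\sum_{x\in X}h(x)\Big].\tag{13}$$

Call a nonnegative row vector $\nu$ supported on $\mathcal V_t$ *$\ell$-spread* if its total mass is at most one and its entries are at most $\Lambda^{-\ell}$.

*Step 1: The last level.* If $\nu$ is $L$-spread, its entries are at most $1/(3mK)$. Apply (13) with $X=\mathcal V_t$ and $B=[K]$, so that $|X|+|B|\le3mK$. This gives

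$$\nu F_L\le2\rho(\tau+\eta).\tag{14}$$

*Step 2: One reduction.* Let $0\le\ell<L$ and $Q_\ell=\frac12(I+P_\ell G_{\ell+1})$. We claim that for every $\ell$-spread $\nu$ there is an $(\ell+1)$-spread $\nu'\le\nu Q_\ell$ with

$$\nu F_\ell\le14\rho^2\Lambda\,(\tau+\nu h)+16\rho m\;\nu'F_{\ell+1}.\tag{15}$$

Put $\alpha=\Lambda^{-\ell-1}$ and

$$X=\{x:\nu(x)>\alpha\},\qquad W=\{w\in\mathcal V_t:(\nu P_\ell)(w)>\alpha\}.$$

Let $B$ be the set of actions of the blocks in $X\cup W$. Then $|X|+|B|\le3/\alpha$. For $x\in X$, call a duel in $x\cap E_\ell$ *inner* if both its actions lie in $B$, and *outer* otherwise. Define

$$\mathrm{In}(x)=\frac1n\sum_{e\text{ inner}}|\nabla u(e)|,\qquad\mathrm{Out}(x)=\frac1n\sum_{e\text{ outer}}S_{\ell+1}(w(x,e)).$$

On $X$ we have $\alpha<\nu(x)\le\Lambda\alpha$, so (13) yields

$$\sum_{x\in X}\nu(x)\,\mathrm{In}(x)\le\rho\Lambda(6\tau+\nu h).\tag{16}$$

An outer duel has $w(x,e)\notin W$ and contributes $1/(2n)$ to $P_\ell(x,w(x,e))$. Together with (11), this yields

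$$\sum_{x\in X}\nu(x)\,\mathrm{Out}(x)\le m\,\tilde\nu G_{\ell+1}F_{\ell+1},\qquad\tilde\nu=(\nu P_\ell)\mathbb 1_{W^c}.\tag{17}$$

Fix $x\in X$, and let $\zeta$ be a median of $u$ under $\pi_{\ell+1}(x^-)$. For $e\in x\cap E_\ell$ and $w=w(x,e)$, condition (10) holds at level $\ell+1$. Thus $\pi_{\ell+1}(w)$ gives mass at least $1/4$ to each of $\{u\le\zeta\}$ and $\{u\ge\zeta\}$, and

$$|u_w-\zeta|\le4S_{\ell+1}(w).\tag{18}$$

Let $n_o$ be the number of outer duels of $x$. In (12), write $u_x-u_w=(u_x-\zeta)+(\zeta-u_w)$ for each outer duel. Since $1/\rho\le c_e\le1$,

$$\frac{n_o}{\rho n}|u_x-\zeta|\le2\tau+h(x)+\mathrm{In}(x)+4\,\mathrm{Out}(x).$$

By (18), also $F_\ell(x)\le\mathrm{In}(x)+\frac{n_o}n|u_x-\zeta|+4\,\mathrm{Out}(x)$. Therefore

$$F_\ell(x)\le\rho(2\tau+h(x))+2\rho\,\mathrm{In}(x)+8\rho\,\mathrm{Out}(x).$$

Multiply by $\nu(x)$, sum over $X$, and apply (16) and (17). Outside $X$, use $F_\ell\le F_{\ell+1}$. This proves (15) with

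$$\nu'=\tfrac12\big(\nu\mathbb 1_{X^c}+\tilde\nu G_{\ell+1}\big)\le\nu Q_\ell.$$

The vectors $\nu\mathbb 1_{X^c}$ and $\tilde\nu$ have mass at most one and entries at most $\alpha$. The row and column sums of $G_{\ell+1}$ preserve both bounds, so $\nu'$ is $(\ell+1)$-spread.

*Step 3: The chosen duel.* Let $v,v'$ be its parents. The distributions $\pi_0(v)$ and $\pi_0(v')$ share mass at least $3/4$. By (11),

$$|u_{a_t}-u_{b_t}|\le\tfrac43\big(S_0(v)+S_0(v')\big)\le2m\,\nu_tF_0,\qquad\nu_t=\tfrac12(\mathbb 1_v+\mathbb 1_{v'})G_0,$$

where an empty parent contributes zero to $\nu_t$. The vector $\nu_t$ is $0$-spread. Apply (15) $L$ times and then (14). The resulting bound does not depend on $u$, so

$$U_t(a_t,b_t)\le28m\rho^2\Lambda(16\rho m)^L\Big[(L+1)\tau+\eta+\sum_{\ell=0}^{L-1}\nu_tQ_0\cdots Q_{\ell-1}h\Big].\tag{19}$$

*Step 4: Averaging.* Each block is a parent of at most $n$ duels. The matrices $G_0$ and $Q_\ell$ are the same for all duels of the epoch, and their column sums are at most one. Hence, for each $\ell$,

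$$\sum_{t\in E_{-1}}\nu_tQ_0\cdots Q_{\ell-1}h\le\frac n2\sum_xh(x)=D\eta.$$

Sum (19) over $E_{-1}$. Every duel of the epoch has $U_t(a_t,b_t)>\delta$, so Lemma 2 gives

$$\frac{D\delta}2\le28(L+1)m\rho^2\Lambda(16\rho m)^LD(\tau+\eta)\le\frac\Gamma4D(\tau+\eta).$$

Since $\tau=\delta/\Gamma$, we conclude that $\eta\ge\delta/\Gamma$. ∎

### D. Completion of the Proof

On $\mathcal G_0$, a full epoch contributes at most $2\delta D\le2\Gamma\sum_e|\nabla\mu(e)|$ to the left side of (5). The epochs are disjoint, so together they account for the first term on the right.

Put $A=33mK\Gamma^2\log(2KT)$. At scale $\delta$, at most $\min\{T,A/\delta^2\}$ rounds lie outside full epochs. Their total contribution over all scales is at most

$$\sum_\delta2\delta\min\{T,A/\delta^2\}\le8\sqrt{AT}.$$

Rounds assigned to no scale have $U_t(a_t,b_t)\le1/T$ and contribute at most one in total. Since $8\sqrt{33}+1<47$, this proves (5). ∎

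## Appendix C: Proofs of Theorem 3 and Corollary 1

*1) Construction:* Let $k=\lfloor\rho\rfloor-1\ge3$ and $N=\lfloor T/K\rfloor\ge k$. By Behrend's theorem [21], there is a set $S$ of integers in $[0,k/2)$ with no nontrivial three-term arithmetic progression and with size $M\ge\max\{2,ke^{-C\sqrt{\log k}}\}$. Put

$$\Delta=\frac1{32}\sqrt{M/N},\qquad s_0=\frac1{32\sqrt{kN}}.$$

Form $\lfloor K/k\rfloor$ disjoint groups of $k$ actions. The groups are played in turn, for $kN$ rounds each, with independent hidden variables. Unused actions have value zero, and each remaining round offers a single action.

Identify one group with $\mathbb Z_k$. Draw $i\in\mathbb Z_k$ uniformly. The actions in $i+S$ receive independent fair values $\pm1$, and the others receive zero. For each $j\in\mathbb Z_k$, phase $j$ lasts $N$ rounds and offers the $M$ actions $j+2S$.

Call phase $j$ *live* if $i-j\in S$. Exactly $M$ phases are live. Suppose that $i=j+v$ with $v\in S$, and that $j+2v'=i+v''$ with $v',v''\in S$. Then $2v'=v+v''$ holds in the integers, which forces $v=v'=v''$. A live phase therefore offers exactly one action of nonzero value, namely $a^\circ=2i-j$. Different live phases have different such actions.

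Outside live phases, set $s_t=0$. In a live phase, let $\chi=\mathbb 1\{\mu_{a^\circ}=1\}$, start from $q=1/2$, and set

$$s_t=\Delta|\chi-q_t|,\qquad q_{t+1}=q_t+2\Delta\,q_t(1-q_t)(2R_t-1)\mathbb 1\{A_t=a^\circ\}.\tag{20}$$

This keeps $q_t$ in $[0,1]$. Rewards are binary, with mean

$$r_t(a)=\tfrac12+(s_0+s_t)\mu_a.\tag{21}$$

The ratio of any two slopes is at most $1+\Delta/s_0=1+\sqrt{Mk}\le\rho$.

To realize (21) by thresholds, let $B=1+\sqrt{\log(64T)}$ and let $\Phi$ be the Gaussian distribution function. On the values $\{-1,0,1\}$, the threshold zero gives mean $\frac12+(\Phi(1)-\frac12)\mu_a$, with slope above $1/3$. A fair choice between the thresholds $\pm B$ gives mean $\frac12+s'\mu_a$, where

$$0\le s'\le\tfrac12\Phi(1-B)\le\frac1{32\sqrt T}\le s_0.$$

Mixing these two rules produces every slope in $[s_0,s_0+\Delta]$.

*2) The Process Without $s_0$:* Fix one group and condition on all earlier history. First omit $s_0$ from (21). In a live phase, $a^\circ$ then has mean $\frac12+\Delta(\chi-q_t)$, and every other offered action has mean $\frac12$.

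The value of $a^\circ$ affects no other phase. By induction, (20) is Bayes' rule for the probability of $\chi=1$ given $i$ and the history. Consequently, given $i$, the history, and the selected action, each reward is a fair coin. The selected actions are thus independent of $i$.

Each action offered in phase $j$ is the special action of a live phase $j$ for exactly one value of $i$. In each round of that phase, therefore, $\mathbb P(\text{live and }A_t=a^\circ)=1/k$. Given $i$, the process $q_t$ is a martingale. It moves only when $a^\circ$ is selected, and then by at most $\Delta/2$. It follows that

$$\mathbb E\big[\mathbb 1_{\rm live}\,q_t(1-q_t)\big]=\frac M{4k}-\mathbb E\big[\mathbb 1_{\rm live}(q_t-\tfrac12)^2\big]\ge\frac{M-\Delta^2N}{4k}\ge\frac M{5k}.$$

Let $Y=\sum_ts_t(\max_{a\in\mathcal A_t}\mu_a-\mu_{A_t})$, summed over the rounds of the group. Then $0\le Y\le MN\Delta$. In a live phase, selecting $a^\circ$ loses $\Delta q_t$ with conditional probability $1-q_t$. Selecting any other action loses $\Delta(1-q_t)$ with conditional probability $q_t$. Either choice has conditional expected loss $\Delta q_t(1-q_t)$, so $\mathbb EY\ge MN\Delta/5$.

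*3) Restoring $s_0$:* All means lie in $[1/4,3/4]$ and change by at most $s_0$. The relative entropy between the two joint laws of the group's hidden variables and history is therefore at most $\frac{16}3kNs_0^2=1/192$. By Pinsker's inequality, their total variation distance is below $1/16$.

Under (21), then, $\mathbb EY\ge MN\Delta/8$, and the regret within the group is at least $Y$. Summing over the groups gives

$$\mathrm{Reg}_T\ge\Big\lfloor\frac Kk\Big\rfloor\frac{M^{3/2}\sqrt N}{256}\ge e^{-C\sqrt{\log\rho}}\sqrt{\rho KT}.$$

This proves Theorem 3. ∎

*4) Proof of Corollary 1:* Stationary Bernoulli bandits belong to $\mathcal E(K,1)$, so $\mathrm{Reg}^*_T(K,\rho)=\Omega(\sqrt{KT})$ by [2]. If $\rho=K^{o(1)}$, then (3) gives the matching upper bound.

Otherwise, $\rho\ge K^c$ along a subsequence, for some $c\in(0,1]$. The class $\mathcal E(K,\rho)$ grows with $\rho$. Theorem 3, applied with the ratio $K^c$, gives regret at least $K^{c/2-o(1)}\sqrt{KT}$ along that subsequence. ∎

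## References

[1] X. Xu, H. Xie, and J. C. S. Lui, "Generalized contextual bandits with latent features: Algorithms and applications," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2021.3124603.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[3] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, vol. 80, 2010.

[4] H. Wang, Q. Wu, and H. Wang, "Learning hidden features for contextual bandits," in *Proc. CIKM*, 2016.

[5] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," in *Proc. ICML*, 2018.

[6] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Bandits with adversarial scaling," arXiv:2003.02287, 2020.

[7] Y. Kang *et al.*, "Single index bandits: Generalized linear contextual bandits with unknown reward functions," arXiv:2506.12751, 2025.

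[8] D. Dey, S. Bhore, and A. Ghosh, "Optimal regret for single index bandits," arXiv:2605.09454, 2026.

[9] T. Lattimore, "Minimax regret for bandit convex optimisation of ridge functions," arXiv:2106.00444, 2021.

[10] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Online learning of halfspaces with Massart noise," arXiv:2405.12958, 2024.

[11] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," arXiv:2401.01857, 2024.

[12] Q. Nguyen and N. A. Mehta, "Near-optimal per-action regret bounds for sleeping bandits," arXiv:2403.01315, 2024.

[13] A. Saha and P. Gaillard, "Dueling bandits with adversarial sleeping," arXiv:2107.02274, 2021.

[14] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[15] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, vol. 39, 2014.

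[16] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[17] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

[18] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[19] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.

[20] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, 2015.

[21] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[22] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

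[23] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, 1985.
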